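# Saddle heights and the long-time Metropolis dynamics of the number partitioning problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the single spin flip Metropolis dynamics for the partitioning of $N$ independent uniform numbers into two groups, the energy being the absolute difference of the two sums. Bovier and Kurkova asked how high the saddles between deep wells are, how long transitions take, and which trap model describes them. We answer these questions, with probability tending to one in the numbers. The saddle between two deep wells equals the largest number on which they disagree, plus an explicit correction of at most $N^{-5}$. The relaxation time at inverse temperature $\beta$ is polynomial if and only if $\beta=O(\ln N)$. Whenever $\beta/\ln N\to\infty$ we find its sharp asymptotics, prefactor included. For $\ln N\ll\beta\le N^6$, finitely many spins whose numbers are bounded away from zero flip asymptotically independently in equilibrium. For $\beta\ge N^6$ the transitions follow a trap model on a binary tree. For groups of equal size and exchange dynamics, the threshold for polynomial relaxation moves to $\beta$ of order $N$.

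## 1. Introduction.

The number partitioning problem asks for a split of $N$ given numbers into two groups whose sums are as close as possible. Let $X_1<\dots<X_N$ be the ordered values of $N$ independent uniform random variables on $[0,1]$. A partition is a spin configuration $\sigma\in\{-1,1\}^N$, and its energy is
$$H(\sigma)=\Big|\sum_{i=1}^N\sigma_iX_i\Big|. \tag{1.1}$$

The statics of this model resemble those of the Random Energy Model (REM). As predicted by Mertens [Mer] and proved by Borgs, Chayes and Pittel [BCP], the lowest energies are of order $\sqrt N2^{-N}$ and asymptotically form a Poisson process. Bovier and Kurkova [BK] extended this to $k$ groups of equal size.

The dynamics of the REM is described by Bouchaud's trap model [BBG, Ga]. Junier and Kurchan [JK] argued that the same holds for number partitioning with the energy $\ln H$. For $H$ itself, [BK] observed that the analogy is doubtful and left three questions open. How high are the saddles between deep wells, and are they all of the same order? What is the time scale of the transitions? Which trap model describes them?

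The closest earlier results are the following. Stadler, Hordijk and Fontanari [SHF] computed the tree of saddles numerically for $N\le20$ and found it much more balanced than that of the REM. Gamarnik and Kızıldağ [GK] proved a slow escape bound for Gaussian numbers and exponentially large $\beta$, and asked what happens for smaller $\beta$.

In this paper we answer the three questions in the setting in which they were posed, that of two groups. Let $\sigma^j$ be $\sigma$ with spin $j$ flipped. The Metropolis process $\sigma(t)$ jumps from $\sigma$ to $\sigma^j$ at rate $\exp(-\beta[H(\sigma^j)-H(\sigma)]_+)$, where $\beta$ may depend on $N$. We write $L$ for its generator, $\mu\propto e^{-\beta H}$ for the Gibbs measure, and $\lambda_N$ for the spectral gap. The saddle height $\Phi(\sigma,\tau)$ is the minimum, over single flip paths from $\sigma$ to $\tau$, of the largest energy on the path. Put
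$$S_n(\sigma)=\sum_{i\le n}\sigma_iX_i,\qquad T_n(\sigma)=\sum_{i>n}\sigma_iX_i,$$
$$Z_n(y)=\sum_{\rho\in\{-1,1\}^n}e^{-\beta|S_n(\rho)+y|},\qquad E_n(y)=\min_{\rho\in\{-1,1\}^n}|S_n(\rho)+y|.$$

We fix $\delta\in(0,1)$ and a sequence $a_N\to\infty$. A pair $(\sigma,j)$ is *admissible* if
$$j\ge\delta N\qquad\text{and}\qquad |T_j(\sigma)|\le j^2/(10N).$$
For $j=N-o(N)$ this holds for every $\sigma$. Theorems 1.1–1.4 hold on an event for $(X_i)$ that does not depend on $\beta$ and whose probability tends to one. Their error terms are uniform in $\beta$, in the indices and in the configurations. Constants $c,C>0$ may depend on $\delta$ and change from line to line.

**Theorem 1.1:** *Let $\sigma\ne\tau$, and let $j$ be the largest index with $\sigma_j\neq\tau_j$. If $(\sigma,j)$ is admissible, then*
$$\Phi(\sigma,\tau)=\max\big\{H(\sigma),\,H(\tau),\,X_j+E_{j-1}(T_j(\sigma))\big\}, \tag{1.2}$$
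*and $E_{j-1}(T_j(\sigma))\le N^{-5}$. This applies to all pairs of distinct configurations of energy at most $N2^{-N}$, and all such pairs satisfy $|\Phi(\sigma,\tau)-1|\le 6\ln N/N$.*

The next result is an Eyring–Kramers formula with no upper restriction on $\beta$.

**Theorem 1.2:** *For all $\beta\ge0$ we have $\lambda_N\ge N^{-C}e^{-C\beta}$. For all $\beta\ge a_N\ln N$,*
$$\lambda_N=(4+o(1))\,e^{-\beta X_N}\,\frac{Z_{N-1}(0)}{Z_N(0)}. \tag{1.3}$$
*If moreover $\beta\le e^{cN}$, then $\lambda_N=(2+o(1))e^{-\beta X_N}$. In particular, $1/\lambda_N$ is polynomially bounded if and only if $\beta=O(\ln N)$.*

Two further theorems identify the motion itself. For a set $J$ of indices, let $\sigma_J=\prod_{j\in J}\sigma_j$ and $\lambda_J=2\sum_{j\in J}e^{-\beta X_j}$.

**Theorem 1.3:** *Fix $p\ge1$ and let $a_N\ln N\le\beta\le N^6$. For every $J\subset\{j:j\ge\delta N\}$ with $1\le|J|\le p$,*
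$$\sup_{t\ge0}\big\|e^{tL}\sigma_J-e^{-t\lambda_J}\sigma_J\big\|_{L^2(\mu)}=o(1). \tag{1.4}$$

By the Markov property, in equilibrium these spins have asymptotically the finite dimensional distributions of independent spins flipping at rates $e^{-\beta X_j}$. Since $\delta$ is arbitrary, the mean overlap of $\sigma(0)$ and $\sigma(e^{\beta u})$ in equilibrium tends to $1-u$ for $0<u<1$.

At lower temperature the individual wells matter. Define the *sector*
$$\Sigma_j(\sigma)=\{\tau:\tau_i=\sigma_i\text{ for all }i\ge j\}.$$

**Theorem 1.4:** *Let $\beta\ge N^6$. Let $(\sigma,j)$ be admissible with $H(\sigma)\le X_j-N^{-4}$. Start the process at $\sigma$, let $\zeta$ be its exit time from $\Sigma_j(\sigma)$, and put*
$$\Gamma=e^{-\beta X_j}\,\frac{Z_{j-1}(T_j(\sigma))}{Z_{j-1}(T_{j-1}(\sigma))}. \tag{1.5}$$

*(i) $P(\Gamma\zeta>s)=e^{-s}+o(1)$, uniformly in $s\ge0$.*

*(ii) Uniformly in $t\ge e^{\beta(X_{j-1}+N^{-4})}$, the measure $P(\sigma(t)\in\cdot\,,\ \zeta>t)$ is within $o(1)$ of $e^{-\Gamma t}\mu(\,\cdot\,|\Sigma_j(\sigma))$ in total variation.*

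*(iii) With probability $1-o(1)$, the spin flipped at time $\zeta$ is spin $j$, and the next jump leads to a configuration in $\Sigma_j(\sigma^j)$ of energy at most $X_j-N^{-4}$.*

**Remark: The trap model.** After the jump in (iii) the theorem applies again. The traps are therefore the sectors, which form a binary tree. The process equilibrates in a sector, waits an exponential time of rate (1.5), and moves to the sibling sector. In Bouchaud's model, by contrast, the next trap is chosen uniformly. One consequence is a form of aging that does not follow the arcsine law.

**Corollary 1.5:** *Let $\beta\ge4^N$, and draw $\sigma(0)$ from the Gibbs measure at inverse temperature $N^6$. For fixed $u\in(0,1)$ and $v>0$, averaging also over $(X_i)$,*
$$\lim_{N\to\infty}\mathbb P\big(\sigma(e^{\beta u})=\sigma(e^{\beta(u+v/N)})\big)=e^{-v/2}.$$

The lower bounds on barriers and times come from the elementary identity
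$$\max\{H(\sigma),H(\sigma^j)\}=X_j+\Big|\sum_{i\ne j}\sigma_iX_i\Big|. \tag{1.6}$$
The difficulty is the converse. Consecutive barriers differ only by about $1/N$. We must therefore show that the first $j-1$ spins mix, among exponentially many local minima, with almost no energy to spare above $X_{j-1}$.

The paths of Morris and Sinclair [MS] for the knapsack problem have polynomial congestion, but they overshoot by a constant. We remove the overshoot with a reservoir of $O(\ln N)$ small numbers, built with a theorem of Lueker [Lu]. Its signed sums are very dense, yet it has only polynomially many states.

Section 2 contains a general inequality that turns such local corrections into a global estimate. Sections 3 and 4 apply it to prove the results above. Section 5 treats groups of equal size.

## 2. A general Poincaré inequality.

Let $n\le N$, $x_1,\dots,x_n\in[0,1]$ and $y\in\mathbb R$. In this section $H(\rho)=|\sum_i\rho_ix_i+y|$. The graph $\Omega$ is one of the following:

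- the cube $\{-1,1\}^n$ with single flips as edges (the *unrestricted* case);
- the set $\{\rho:\sum_i\rho_i=0\}$ with exchanges of two opposite spins as edges (the *restricted* case).

Put $\Omega_h=\{\rho\in\Omega:H(\rho)\le h\}$ and
$$D(f)=\sum_{\text{edges }\{\rho,\rho'\}}e^{-\beta\max\{H(\rho),H(\rho')\}}\,(f(\rho)-f(\rho'))^2. \tag{2.1}$$
We call the exponential factor the *weight* of the edge. Divided by the partition function, $D$ is the Dirichlet form of the Metropolis process.

Let $R$ be a set of at most $C\ln N$ indices. The *distance* between two configurations is the number of their disagreements outside $R$. A ball of bounded radius then has at most $N^C$ elements.

**Theorem 2.1:** *(i) For all $\beta\ge0$ and all $f$,*
$$\min_m\sum_{\rho\in\Omega}e^{-\beta H(\rho)}(f(\rho)-m)^2\le N^Ce^{C\beta}D(f).$$

*(ii) Let $h\ge0$, and assume the following.*

*(A) Every $\rho\notin\Omega_h$ is joined to some $\theta(\rho)$ with $H(\theta(\rho))\le\max\{h,H(\rho)-c\}$, by a path that stays within distance $4$ of $\rho$ and on which $H\le H(\rho)$.*

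*(B) For every $r$ there is $r'$, independent of $N$, such that any $\rho,\rho'\in\Omega_h$ at distance at most $r$ are joined by a path in $\Omega_h$ that stays within distance $r'$ of $\rho$.*

*Then $\Omega_h$ is connected. If $m(f)$ is the arithmetic mean of $f$ over $\Omega_h$, then for $\beta\ge C\ln N$,*
$$\sum_{\rho\in\Omega}e^{-\beta\max\{H(\rho),h\}}\,(f(\rho)-m(f))^2\le N^CD(f). \tag{2.2}$$
*The constants depend only on those in the hypotheses.*

*Proof.* We use the theorem of Morris and Sinclair on balanced almost uniform permutations [MS]. For each $d$ there are a constant $K_d$ and a polynomial $p_d$ with the following property. For any $v_1,\dots,v_k\in\mathbb R^d$ with sum zero, there is a random permutation $\pi$ such that, for all $l$ and all sets $I$ of size $l$,
$$\Big\|\sum_{i\le l}v_{\pi(i)}\Big\|_\infty\le K_d\max_i\|v_i\|_\infty,\qquad P\big(\pi\{1,\dots,l\}=I\big)\le p_d(k)\binom kl^{-1}.$$

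Let $Y(z)=\sum z_ix_i+y$ in the unrestricted case, and $Y(z)=(\sum z_ix_i+y,\sum z_i)$ in the restricted case. Given $\rho,\rho'\in\Omega$, apply the theorem to the centred increments of $Y$ at the sites where $\rho$ and $\rho'$ differ. Flipping these sites in the resulting order gives a random path in the cube. Along it, $Y$ stays within a constant $K$ of the segment $[Y(\rho),Y(\rho')]$.

For $z$ on this path let $\bar z=\rho+\rho'-z$, which is again a point of the cube. By convexity,
$$H(z)+H(\bar z)\le H(\rho)+H(\rho')+2K,\qquad H(z),H(\bar z)\le\max\{H(\rho),H(\rho')\}+K. \tag{2.3}$$
Also $\chi(z)=\chi(\bar z)=1$, where $\chi\equiv1$ in the unrestricted case and $\chi(z)=\mathbf 1\{|\sum z_i|\le K\}$ in the restricted case.

Suppose that $\alpha,\nu\ge0$ satisfy $\alpha(\rho)\alpha(\rho')\le\nu(z)\nu(\bar z)$ along all these paths. As in [MS], the pair $(\rho,\rho')$ is determined by $z$, $\bar z$ and the set $I$ of sites already flipped. Moreover $I$ is a subset of the $k$ sites where $z$ and $\bar z$ differ, and summing $p_d(k)\binom{k}{|I|}^{-1}$ over $I$ gives $(k+1)p_d(k)$. The Cauchy–Schwarz inequality along the paths therefore yields
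$$\sum_{\rho,\rho'\in\Omega}\alpha(\rho)\alpha(\rho')(g(\rho)-g(\rho'))^2\le N^C\Big(\sum_{\bar z}\nu(\bar z)\Big)\sum_z\nu(z)\sum_i(g(z)-g(z^i))^2. \tag{2.4}$$
Here $g$ is any function on the set $U$ consisting of the support of $\nu$ and its neighbours in the cube.

We shall repeatedly use the following observation. Suppose that each configuration $z$ is assigned at most $N$ paths, all within bounded distance of $z$. After loops are erased, each path has length at most $N^C$, and each edge lies on at most $N^C$ of the paths.

For (i), take $\alpha=e^{-\beta H}$ and $\nu=\chi e^{\beta K-\beta H}$. Let $\psi:U\to\Omega$ be the identity on $\Omega$ and flip a bounded number of spins elsewhere. Set $g=f\circ\psi$. Then $\sum\nu\le N^Ce^{C\beta}\sum_\Omega e^{-\beta H}$. The points $\psi(z)$ and $\psi(z^i)$ are joined by a bounded number of edges of $\Omega$, each of weight at least $e^{-C\beta}\nu(z)$. Thus (2.4) gives (i).

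For (ii), take $\alpha=\mathbf 1_{\Omega_h}$ and $\nu=\chi\mathbf 1\{H\le h+K\}$. Follow the previous map $\psi$ by applications of $\theta$ until $\Omega_h$ is reached. This gives a new map $\psi:U\to\Omega_h$ that fixes $\Omega_h$ and moves points by a bounded distance. Hence $\sum\nu\le N^C|\Omega_h|$. Join $\psi(z)$ to $\psi(z^i)$ by (B), and apply (2.4) to $f\circ\psi$. We obtain
$$\sum_{\rho\in\Omega_h}(f(\rho)-m(f))^2\le N^C\sum_{\text{edges }\{\rho,\rho'\}\subset\Omega_h}(f(\rho)-f(\rho'))^2\le N^Ce^{\beta h}D(f). \tag{2.5}$$
The first inequality shows that $\Omega_h$ is connected.

It remains to include the higher configurations. Let $w=e^{-\beta\max\{H,h\}}$. The iterates $\theta^i(\rho)$ reach $\Omega_h$ after $l\le CN$ steps, and
$$w(\rho)\le e^{-\beta c(i-1)_+}\,w(\theta^i(\rho)),\qquad 0\le i\le l.$$
Each configuration has at most $N^{C_0}$ preimages under $\theta$, for some constant $C_0$. If $\beta c\ge(C_0+1)\ln N$, then $\sum_{i\ge0}N^{C_0i}e^{-\beta c(i-1)_+}\le3N^{C_0}$. By Cauchy–Schwarz along the iterates, the left side of (2.2) is therefore at most
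$$N^C\sum_{\rho\notin\Omega_h}e^{-\beta H(\rho)}\big(f(\rho)-f(\theta(\rho))\big)^2+N^Ce^{-\beta h}\sum_{\rho\in\Omega_h}(f(\rho)-m(f))^2.$$
The first term is at most $N^CD(f)$ by (A), and the second by (2.5). $\diamondsuit$

To check (B) we shall use a simple rule for ordering moves.

**Lemma 2.2:** *Consider a finite sequence of positive steps and a finite sequence of negative steps, all of size at most $s$. Suppose that an initial value, and the value reached after all the steps, lie in an interval of length at least $2s$. Then the two sequences can be interleaved, each keeping its order, so that all intermediate values lie in that interval.*

*Proof.* Take a positive step when in the lower half of the interval, and a negative step otherwise. Once one sequence is exhausted, the remaining motion is monotone towards the final value. $\diamondsuit$

## 3. Application to number partitioning.

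Put $\eta=N^{-5}$ and $h_n=X_n+\eta$. By the *system* $(n,y)$ we mean the unrestricted system of Section 2 with numbers $X_1,\dots,X_n$, shift $y$ and level $h=h_n$. Its form (2.1) is denoted $D^{n,y}$. We write $D=D^{N,0}$, $Z=Z_N(0)$ and $\mathcal E=D/Z$. The part of $D$ due to flips of spin $j$ is $D_j$.

Fix $n\ge\delta N/2$ and write $\sigma=(\rho,\omega)$, where $\rho$ consists of the first $n$ spins. For fixed $\omega$, these spins form the system $(n,T_n(\omega))$. Given a function $f$ of $\sigma$, let $F(\omega)=m(f(\cdot,\omega))$. By (1.6), for $j>n$ the edges between the fibres over $\omega$ and $\omega^j$ have total weight
$$Q_j(\omega)=e^{-\beta X_j}Z_n(T_n(\omega)-\omega_jX_j).$$

**Proposition 3.1:** *With probability tending to one, the following holds for all $n\ge\delta N/2$ and $\beta\ge C\ln N$. Let $\mathcal G$ be any set of $\omega$'s with $|T_n(\omega)|\le n^2/(8N)$. Then for all $f$,*
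$$\sum_{\omega\in\mathcal G}\sum_\rho\mu(\rho,\omega)\,(f(\rho,\omega)-F(\omega))^2\le N^Ce^{\beta h_n}\mathcal E(f). \tag{3.1}$$
*For all $j>n$ and $\varepsilon\in(0,1)$,*
$$\bar D_j(F):=\sum_{\{\omega,\omega^j\}\subset\mathcal G}Q_j(\omega)(F(\omega)-F(\omega^j))^2\le(1+\varepsilon)D_j(f)+\frac{C\kappa_j}{\varepsilon}D(f), \tag{3.2}$$
*where $\kappa_j=N^{-1}+N^Ce^{-\beta(X_j-h_n)}$.*

**Informal arguments.** Inequality (3.1) says that slow modes hardly depend on the first $n$ spins. Inequality (3.2) says that the full weight $Q_j$ of the saddles contributes to transport. The reason is that a configuration at a saddle has of order $N$ ways down and only one way back. Recrossings are thus negligible, and this determines the prefactors.

We need four lemmas, whose proofs are deferred to Section 4. The first defines the event on which we work from now on.

**Lemma 3.2:** *There is $c_0>0$ such that the following hold with probability tending to one.*

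*(R1) For all $i$, $|X_i-i/N|\le N^{-1/3}$ and $X_i-X_{i-1}\ge N^{-3}$, where $X_0=0$.*

*(R2) There is a set $R$ with $|R|\le C\ln N$, with $X_i\le\delta/100$ for $i\in R$, and with $W:=\sum_{i\in R}X_i\in[1,2]$, such that every point of $[-1,1]$ is within $\eta$ of a signed sum $\sum_{i\in R}\pm X_i$.*

*(R3)* $\displaystyle\int_{|u|>1}\min\{1,e^{2c_0N}u^{-2}\}\exp\Big(-\frac14\sum_{i:X_i\le\delta/4}\sin^2(uX_i)\Big)\,du\le e^{-c_0N}$.

**Lemma 3.3:** *Let $n\ge\delta N/2$ and $|y|\le n^2/(8N)$. Then $E_n(y)\le\eta$, and the system $(n,y)$ satisfies (A) and (B), with the set $R$ of (R2) and with constants depending only on $\delta$.*

**Lemma 3.4:** *Let $n,y$ be as in Lemma 3.3, let $j>n$, and let $\beta\ge C\ln N$. For either choice of sign put*
$$q(\rho)=\exp\big(-\beta(X_j+|S_n(\rho)+y\pm X_j|)\big).$$
*Then every $f$ on $\{-1,1\}^n$ satisfies*
$$\sum_\rho q(\rho)(f(\rho)-m(f))^2\le C\kappa_jD^{n,y}(f).$$

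**Lemma 3.5:** *Let $\varepsilon_N\to0$. Uniformly for $n\ge\delta N/2$, $1\le\beta\le e^{c_0N}$ and $|y|\le\varepsilon_NN$,*
$$Z_n(y)=(1+o(1))\frac{2^{n+1}}{\beta\sqrt{2\pi v_n}}\,e^{-I_n(y)},\qquad v_n=\sum_{i\le n}X_i^2.$$
*Here $I_n(0)=0$, and in this range $I_n'=o(1)$ and $0\le I_n''\le C/N$.*

*Proof of Proposition 3.1.* By Lemma 3.3, inequality (2.2) holds in each fibre. Since $e^{-\beta H}\le e^{\beta h_n}e^{-\beta\max\{H,h_n\}}$, summing over the fibres gives (3.1).

For (3.2), write
$$F(\omega)-F(\omega^j)=[f(\rho,\omega)-f(\rho,\omega^j)]+[F(\omega)-f(\rho,\omega)]+[f(\rho,\omega^j)-F(\omega^j)].$$
Square, using $(a+b+b')^2\le(1+\varepsilon)a^2+4\varepsilon^{-1}(b^2+b'^2)$. Multiply by the weight of the edge $\{(\rho,\omega),(\rho,\omega^j)\}$ and sum. The first bracket contributes at most $(1+\varepsilon)D_j(f)$. By (1.6) the edge weight is the function $q$ of Lemma 3.4 in both fibres, and that lemma bounds the other two contributions. $\diamondsuit$

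*Proof of Theorem 1.1.* Let $E=E_{j-1}(T_j(\sigma))$. Lemma 3.3 gives $E\le\eta$.

On any path from $\sigma$ to $\tau$, consider the first flip of a spin $i\ge j$. If $i=j$, then by (1.6) the path reaches height at least $X_j+E$. If $i>j$, it reaches at least $X_i\ge X_j+N^{-3}>X_j+E$. This proves the lower bound in (1.2).

Conversely, choose an edge between $\Sigma_j(\sigma)$ and $\Sigma_j(\tau)$ of height exactly $X_j+E$. Lemma 3.3 applies to both sectors. By (A) and the connectedness in Theorem 2.1, two points $\sigma',\sigma''$ of one sector are joined within it at height at most $\max\{H(\sigma'),H(\sigma''),h_{j-1}\}$. Since $h_{j-1}<X_j$, joining $\sigma$ and $\tau$ to the ends of the chosen edge proves (1.2).

For the last assertion put $\epsilon=N2^{-N}$ and $\gamma=6\ln N/N$, and label the numbers in their original, unsorted order. Let $\sigma\ne\pm\tau$ disagree on the set $\Delta$. If both energies are at most $\epsilon$, then the signed sums over $\Delta$ and over its complement both have modulus at most $\epsilon$. The probability that this happens with all numbers in $\Delta$ below $1-\gamma$ is at most $4\epsilon^2(1-\gamma)^{|\Delta|-1}$. Summing over $\sigma$ and $\Delta$ gives at most
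$$8\epsilon^22^N(2-\gamma)^N\le8/N.$$
We exclude this event, and also the event $X_N<1-\gamma$. Then every pair in question has $X_j\ge1-\gamma$. Hence $j=N-o(N)$, and (1.2) applies. $\diamondsuit$

*Proof of Theorem 1.2.* The first bound is Theorem 2.1(i). The function $\sigma\mapsto\sigma_N$ has mean zero and variance one. By (1.6),
$$\lambda_N\le\mathcal E(\sigma_N)=4e^{-\beta X_N}Z_{N-1}(0)/Z=:\lambda^*.$$
We prove the matching lower bound in two overlapping ranges of $\beta$.

First let $\beta\ge N^5$, and apply Proposition 3.1 with $n=N-1$. By (R1), $\kappa_N=O(1/N)$. The function $F$ takes two values, each with probability $1/2$. Thus (3.2), with $\varepsilon=N^{-1/2}$, gives
$$\lambda^*\operatorname{Var}_\mu F=\bar D_N(F)/Z\le(1+o(1))\mathcal E(f).$$
Since $Z\ge e^{-\beta\eta}$, we have $\lambda^*\le2^{N+1}e^{-\beta(X_N-\eta)}$. By (3.1) and (R1),
$$\lambda^*\|f-F\|^2_{L^2(\mu)}\le N^C2^Ne^{-\beta(N^{-3}-2\eta)}\mathcal E(f)=o(1)\mathcal E(f).$$
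Hence $\lambda^*\operatorname{Var}_\mu f\le(1+o(1))\mathcal E(f)$, which proves (1.3) in this range.

Now let $a_N\ln N\le\beta\le e^{c_0N}$. Lemma 3.5 gives $\lambda^*=(2+o(1))e^{-\beta X_N}$. Let $n$ be the largest index with $h_n\le X_N-C_1\ln N/\beta$. The constant $C_1$ is chosen so large that the factors $N^Ce^{\beta h_n}$ in Proposition 3.1 are at most $N^{-2}e^{\beta X_N}$. By (R1), $N-n=o(N)$, so $\mathcal G$ may contain all $\omega$. We have
$$\|f-F\|^2_{L^2(\mu)}\le N^{-2}e^{\beta X_N}\mathcal E(f),\qquad\sum_{j>n}e^{\beta X_j}\kappa_j=o(e^{\beta X_N}). \tag{3.3}$$

By Lemma 3.5, the law of $\omega$ agrees up to a factor $1+o(1)$ with the probability measure $\nu(\omega)\propto e^{-I_n(T_n(\omega))}$. Under $\nu$, flipping one spin changes the conditional law of any other by at most $C/N$. The Dobrushin coefficient $\alpha$, which bounds the sum of these influences, is thus at most $C(N-n)/N=o(1)$. Path coupling for the heat bath dynamics [LP, Theorems 13.1 and 14.6] gives
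$$\operatorname{Var}_\nu F\le(1-\alpha)^{-1}\sum_{j>n}\nu(\operatorname{Var}_jF),$$
where $\operatorname{Var}_j$ is the conditional variance given all spins except $j$.

Since $I_n'=o(1)$, both $\nu(\omega)$ and $\nu(\omega^j)$ equal $(1+o(1))e^{\beta X_j}Q_j(\omega)/Z$. Therefore
$$\operatorname{Var}_\mu F\le\frac{1+o(1)}{2Z}\sum_{j>n}e^{\beta X_j}\bar D_j(F)\le\Big(\frac12+o(1)\Big)e^{\beta X_N}\mathcal E(f).$$
The last step uses (3.2) and (3.3), with $\varepsilon\to0$ sufficiently slowly. Together with the first bound in (3.3), this gives $\lambda_N\ge(2-o(1))e^{-\beta X_N}$.

In both ranges $\lambda^*\le e^{-\beta/2}$ for large $N$. As $a_N\to\infty$ is arbitrary, the final assertion follows. $\diamondsuit$

*Proof of Theorem 1.3.* Let $n$ be the largest index with $h_n\le X_{\min J}-C_1\ln N/\beta$. Then $n\ge\delta N/2$, $\kappa_j=O(1/N)$ for $j\in J$, and $N^Ce^{\beta h_n}\lambda_J=o(1)$.

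Let $\omega'$ denote the spins with indices $i>n$, $i\notin J$. Call $\omega'$ *typical* if $|\sum\omega'_iX_i|\le N^{2/3}$, and let $\mathcal G$ be the set of $\omega$ with typical $\omega'$. By Hoeffding's inequality, at most $2^{N+1}e^{-N^{1/3}/2}$ configurations $\sigma$ are atypical. By Lemma 3.5, $Z\ge2^NN^{-7}$. The atypical configurations thus have mass $o(1)$ and contribute $o(\lambda_J)$ to $\mathcal E(\sigma_J)$.

For typical $\omega'$ and $j\in J$, Lemma 3.5 gives
$$\mu(\omega)=(1+o(1))2^{-|J|}\mu(\omega'),\qquad Q_j(\omega)/Z=(1+o(1))e^{-\beta X_j}2^{-|J|}\mu(\omega'). \tag{3.4}$$
In particular $\mathcal E(\sigma_J)=(1+o(1))\lambda_J$.

Now take any $f$. Let $\hat F(\omega')$ be the uniform average of $\sigma_JF$ over the spins in $J$. For each $j\in J$, $4\hat F(\omega')^2$ is at most the uniform average of $(F(\omega)-F(\omega^j))^2$ over these spins. By (3.4) and (3.2),
$$\lambda_J\sum_{\omega'\text{ typical}}\mu(\omega')\hat F(\omega')^2\le(1+o(1))\sum_{j\in J}\bar D_j(F)/Z\le(1+o(1))\mathcal E(f).$$
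Discard the atypical configurations, replace $f$ by $F$ using (3.1), and use (3.4) once more. This gives, in $L^2(\mu)$,
$$|\langle\sigma_J,f\rangle|\le(1+o(1))\sqrt{\mathcal E(f)/\lambda_J}+o(1)\|f\|. \tag{3.5}$$

Let $\nu_N$ be the spectral measure of $\sigma_J$ for the operator $-L/\lambda_J$. It is a probability measure on $[0,\infty)$ with mean $1+o(1)$. For fixed $\varepsilon>0$ take $f=(\varepsilon-L/\lambda_J)^{-1}\sigma_J$ and put $A=\int(\varepsilon+x)^{-1}d\nu_N(x)$. Then
$$\langle\sigma_J,f\rangle=A,\qquad\mathcal E(f)/\lambda_J\le A,\qquad\|f\|\le1/\varepsilon.$$
So (3.5) gives $A\le1+o(1)$.

The measures $\nu_N$ are tight, and every limit point $\nu$ satisfies $\int x\,d\nu\le1$ and $\int x^{-1}d\nu\le1$. Since $x+x^{-1}>2$ for $x\ne1$, $\nu$ is the point mass at $1$. The square of the left side of (1.4) is at most $\int\sup_{s\ge0}(e^{-sx}-e^{-s})^2d\nu_N(x)$, which therefore tends to zero. $\diamondsuit$

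*Proof of Theorem 1.4.* We follow the usual spectral approach to exit times (see [BdH]). The sector $\Sigma=\Sigma_j(\sigma)$ is the system $(j-1,y)$ with $y=T_{j-1}(\sigma)$. Write $\mu_\Sigma=\mu(\cdot|\Sigma)$, $Z_\Sigma=Z_{j-1}(y)$ and $D_\Sigma=D^{j-1,y}$. Let $q(\rho)$ be the weight of the edge that flips spin $j$ at $\rho\in\Sigma$, and let $Q=\sum q(\rho)$. Then $\Gamma=Q/Z_\Sigma$, and Lemma 3.3 gives
$$e^{-\beta\eta}\le Z_\Sigma\le2^N,\qquad e^{-\beta(X_j+\eta)}\le Q\le2^Ne^{-\beta X_j}. \tag{3.6}$$
The edges that flip a spin $i>j$ have total weight at most $N2^Ne^{-\beta(X_j+N^{-3})}=o(Q)$.

Let $\lambda_0$ be the principal eigenvalue of $-L$ killed outside $\Sigma$. Let $\varphi>0$ be its eigenfunction, with $\mu_\Sigma(\varphi^2)=1$. The constant test function gives
$$D_\Sigma(\varphi)+\sum q\varphi^2\le\lambda_0Z_\Sigma\le(1+o(1))Q. \tag{3.7}$$
By (2.2) and the min–max principle, all other eigenvalues are at least $\gamma:=N^{-C}e^{-\beta h_{j-1}}$. Put $t_*=e^{\beta(X_{j-1}+N^{-4})}$. Since $\beta\ge N^6$, (R1) and (3.6) give
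$$\Gamma t_*=o(1),\qquad\gamma t_*\ge\exp(\beta^{1/3}/2). \tag{3.8}$$

By (2.2) and (3.7), $\mu_\Sigma((\varphi-m(\varphi))^2)\le2\Gamma/\gamma=o(1)$, so $m(\varphi)=1+o(1)$. Keeping only the term of the starting point in (2.2), we get
$$(\varphi(\sigma)-m(\varphi))^2\le N^Ce^{\beta(X_j-N^{-4})}Q\le N^C2^Ne^{-\beta N^{-4}}=o(1).$$
Lemma 3.4 and (3.7) give $\sum q(\varphi-1)^2=o(Q)$. Inserting this in (3.7) yields $\lambda_0=(1+o(1))\Gamma$.

The eigenfunction expansion reads
$$P(\sigma(t)=\rho,\ \zeta>t)=e^{-\lambda_0t}\varphi(\sigma)\varphi(\rho)\mu_\Sigma(\rho)+r_t(\rho), \tag{3.9}$$
where
$$\sum_\rho|r_t(\rho)|\le e^{-\gamma t}\mu_\Sigma(\sigma)^{-1/2}\le e^{-\gamma t+N+\beta}.$$
With (3.8), this proves (ii) and then (i).

For (iii), multiply (3.9) by the rate of an exit edge and integrate over $t\ge t_*$. By (3.8), the remainders contribute $o(1)$ in total. Hence the law of the exit edge is within $o(1)$ of the law $q/Q$ on the edges that flip spin $j$. By (3.6), the edges higher than $X_j+2\eta$ have $q/Q$-mass at most $2^Ne^{-\beta\eta}=o(1)$. So with probability $1-o(1)$, by (1.6), the energy just after the exit is within $2\eta$ of $X_j$.

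Consider the next jump. Flipping a spin $i<j$ that has the sign of $S_N$ leads, by (R1), to energy at most $X_j+2\eta-2N^{-3}$. Each such flip has rate one, and by admissibility and (R1) there are at least $cN$ of them. Spin $j$ flips at rate at most one. Every other flip raises the energy by at least $N^{-3}/2$, so these have total rate $o(1)$. This proves (iii). $\diamondsuit$

*Proof of Corollary 1.5.* Take $\delta<u$. With probability tending to one, no $X_i$ is within $N^{-2}$ of $u$ or of $u+v/N$. Let $j_1\le j_2$ be the first indices at which $X_j$ exceeds these two values. Then $k=j_2-j_1$ converges in law to a Poisson variable of mean $v$.

Since $E_N(0)\le\eta$, we have $H(\sigma(0))\le N^{-4}$ with probability $1-o(1)$. Apply the argument leading to (3.4) at inverse temperature $N^6$, with $n=j_1-1$ and $J=\{j_1,\dots,j_2-1\}$. It shows that $(\sigma(0),j_1)$ and $(\sigma(0),j_2)$ are admissible with probability $1-o(1)$. It also shows that the $k$ spins in $J$ are asymptotically uniform given the spins of larger index.

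By a union bound, with probability tending to one all nontrivial sums of the $X_i$ with coefficients in $\{0,\pm1\}$ exceed $3^{-N}/N$ in modulus. Distinct points of a sector then have energies at least this far apart. As $\beta\ge4^N$, the Gibbs measure of a sector concentrates on its unique minimizer.

By Theorem 1.4(ii) and (3.6), the two observed configurations are, with probability $1-o(1)$, the minimizers in $\Sigma_{j_1}(\sigma(0))$ and $\Sigma_{j_2}(\sigma(0))$. They coincide exactly when the second agrees with $\sigma(0)$ on $J$. Given $(X_i)$, this has probability $2^{-k}+o(1)$. Finally, $\mathbb E\,2^{-k}\to e^{-v/2}$. $\diamondsuit$

## 4. Proofs of Lemmas 3.2, 3.3, 3.4, 3.5.

*Proof of Lemma 3.2.* The first part of (R1) follows from the Dvoretzky–Kiefer–Wolfowitz inequality. Each spacing is below $N^{-3}$ with probability at most $N^{-2}$, which gives the second part.

For (R2) we use Lueker's theorem [Lu]. If $Y_1,\dots,Y_l$ are independent and uniform on $[-1,1]$, $\epsilon<1/2$ and $l\ge C\ln(1/\epsilon)$, then with probability at least $1-\epsilon$ every point of $[-\frac12,\frac12]$ is within $\epsilon$ of a subset sum of the $Y_i$.

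Let $s_0=N^{-1/4}$. Take the first $l=\lceil C\ln N\rceil$ numbers of the unsorted sample that fall in $[0,s_0]$. Multiplied by independent signs and divided by $s_0$, they are variables $Y_i$ as above. Their signed sums are the values $s_0(2\sum_{i\in I}Y_i-\sum_iY_i)$. These therefore approximate within $\eta$ every point of an interval of radius $s_0$, whose centre has modulus at most $ls_0=o(1)$.

If the signed sums of a set approximate an interval of radius $s$ in this sense, then adding a number $x\le s$ increases the radius to $s+x$. By (R1), we can repeatedly add an unused number from $[s'/2,s']$, where $s'=\min\{s,\delta/100\}$. We stop when the radius first exceeds $3/2$. This takes $O(\ln N)$ steps, and the resulting set satisfies (R2).

For (R3), let $X$ be uniform on $[0,1]$. For a small $c_0>0$ and all $|u|\ge1$,
$$\mathbb E\exp\big(-\tfrac14\sin^2(uX)\mathbf 1\{X\le\delta/4\}\big)\le e^{-3c_0}.$$
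The integral in (R3) thus has expectation at most $4e^{-2c_0N}$, and Markov's inequality applies. $\diamondsuit$

*Proof of Lemma 3.3.* Write $Y=S_n+y$, $h=h_n$ and $b=\delta/100$. By (R1), $X_n\ge\delta/3$, so $b<X_n/10$ and $R\subset\{1,\dots,n\}$.

Call $i$ *medium* if $X_n/10\le X_i\le9X_n/10$. By (R1), $\sum_{i\le n}X_i=(1+o(1))n^2/(2N)$, and the medium numbers carry a fraction $4/5+o(1)$ of this total. If $Y(\rho)\ge-10$, the positive spins carry a fraction at least $3/8-o(1)$. Consequently,
$$Y(\rho)\ge-10\quad\Longrightarrow\quad\rho\text{ has at least }cN\text{ positive medium spins}, \tag{4.1}$$
and symmetrically for $Y(\rho)\le10$.

For (A), flip a medium spin that has the sign of $Y$. If $|Y|>h$, the new value of $|Y|$ is at most $\max\{|Y|-X_n/5,\ 4X_n/5\}$.

Let $\xi$ denote the spins outside $R$. Write $Y=s(\xi)+S_R$, where $S_R$ is the signed sum over $R$. If the spins of $\xi$ are turned from $-1$ to $+1$ one at a time, then $s$ changes sign by steps of size at most $2$, so it visits $[-1,1]$. By (R2), $E_n(y)\le\eta$.

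We turn to (B). For fixed $\xi$, the configurations in $\Omega_h$ are connected through flips in $R$. This follows from Lemma 2.2, since the steps have size at most $2b$ and $2h\ge4b$. Such flips do not change distances. It is therefore enough to find a path of bounded length for $\xi$ in which every step is *feasible*, meaning that for some choice of the spins in $R$ both of its ends lie in $\Omega_h$.

Consider a step $\xi\to\xi'$ that flips a number $x$. Let $M=(s(\xi)+s(\xi'))/2$ be its midpoint. The step is feasible exactly when $|M+S_R|\le h-x$ for some value of $S_R$. There are two sufficient conditions.

(a) The step is feasible if $|M|\le1$. This follows from (R2), since $h-x\ge\eta$.

(b) The step is feasible if $x$ is medium and $|s(\xi)|,|s(\xi')|\le W+h$. Indeed, in this case $|M|\le W+h-x$ and $h-x\ge b$. The values of $S_R$ include $\pm W$ and have gaps of at most $2b$, so one of them is within $h-x$ of $-M$.

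Now take two points of $\Omega_h$ at distance at most $r$. Both have $|s|\le W+h$, and $W+h\ge2X_n$. By Lemma 2.2, their disagreements outside $R$ can be flipped in an order that keeps $|s|\le W+h$. By (a), we need only deal with steps $\xi\to\xi'$ of this path that have $|M|>1$, say $M>1$.

Any completion of $\xi$ has $|Y|\le2W+h\le10$, so (4.1) supplies positive medium spins common to $\xi$ and $\xi'$. Flip them one at a time in both configurations. Each flip lowers $M$ by an amount between $X_n/5$ and $2$. After a bounded number of flips, forming a set $I$, the midpoint lies in $[-1,1]$. Throughout, $|M|$ stays at most its initial value, so both configurations keep $|s|\le W+h$.

Write $\xi^I$ for $\xi$ with the spins in $I$ flipped, and replace the step by the detour
$$\xi\to\cdots\to\xi^I\to(\xi')^I\to\cdots\to\xi'.$$
The middle step is feasible by (a), and all the others by (b). This proves (B). $\diamondsuit$

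*Proof of Lemma 3.4.* With $Y=S_n(\rho)+y$, put $\ell=X_j+|Y\pm X_j|$, so that $q(\rho)=e^{-\beta\ell}$. Then
$$\ell\ge\max\{X_j,\ |Y|,\ 2X_j-|Y|\}.$$
Let $\mathcal M(\rho)$ be the set of medium indices whose spin has the sign of $Y$. By (4.1), $|\mathcal M(\rho)|\ge cN$. For $i\in\mathcal M(\rho)$,
$$|Y(\rho^i)|=\big||Y|-2X_i\big|\le\max\{\ell-2X_i,\ \ell-2(X_j-X_i)\}\le\ell-X_n/5.$$
This has two consequences. The edge $\{\rho,\rho^i\}$ has weight at least $q(\rho)$. Also,
$$q(\rho)\le e^{-\beta\min\{X_n/5,\ X_j-h_n\}}\;e^{-\beta\max\{|Y(\rho^i)|,\ h_n\}}.$$

Multiply the inequality
$$(f(\rho)-m(f))^2\le\frac{2}{cN}\sum_{i\in\mathcal M(\rho)}\Big[(f(\rho)-f(\rho^i))^2+(f(\rho^i)-m(f))^2\Big]$$
by $q(\rho)$ and sum over $\rho$. The first terms contribute at most $(C/N)D^{n,y}(f)$. Each configuration occurs as $\rho^i$ at most $N$ times, so by (2.2) the second terms contribute at most
$$N^C\big(e^{-\beta X_n/5}+e^{-\beta(X_j-h_n)}\big)D^{n,y}(f).$$
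When $\beta$ exceeds a large multiple of $\ln N$, we have $N^Ce^{-\beta X_n/5}\le1/N$. $\diamondsuit$

*Proof of Lemma 3.5.* We use Cramér's change of measure. Let $\Lambda(\theta)=\sum_{i\le n}\ln\cosh(\theta X_i)$. For $|\theta|\le1$, $\Lambda''(\theta)$ is of order $N$. Hence the solution of $\Lambda'(\theta)=-y$ satisfies $\theta=o(1)$. Put $I_n(y)=-\Lambda(\theta)-\theta y$. Then $I_n(0)=0$, $I_n'=-\theta$ and $I_n''=1/\Lambda''(\theta)$, as required.

Under the product measure $P_\theta(\rho)\propto e^{\theta S_n(\rho)}$, the variable $Y=S_n+y$ has mean zero and variance $(1+o(1))v_n$. Let $\phi$ be its characteristic function. Fourier inversion gives
$$Z_n(y)=2^ne^{-I_n(y)}\,\mathbb E_\theta e^{-\beta|Y|-\theta Y}=\frac{2^ne^{-I_n(y)}}{2\pi\beta}\int\frac{2\beta^2}{\beta^2-(\theta+iu)^2}\,\phi(u)\,du.$$
The fraction in the integrand has modulus at most $8\min\{1,\beta^2u^{-2}\}$. Moreover,
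$$|\phi(u)|=\prod_{i\le n}\Big(1-\frac{\sin^2(uX_i)}{\cosh^2(\theta X_i)}\Big)^{1/2}\le\exp\Big(-\frac14\sum_{i\le n}\sin^2(uX_i)\Big).$$
By (R1) and (R3), the region $|u|>1$ contributes $O(e^{-c_0N})$ to the integral. On $|u|\le1$ we have $|\phi(u)|\le e^{-v_nu^2/8}$. After rescaling $u$ by $\sqrt{v_n}$, the central limit theorem and dominated convergence show that this region contributes $(2+o(1))\sqrt{2\pi/v_n}$. $\diamondsuit$

## 5. The restricted partitioning problem.

Now let $N$ be even and allow only configurations with $\sum\sigma_i=0$. This is the model of [BK] with $k=2$. Any two opposite spins are exchanged at the Metropolis rate for (1.1). Write $\lambda_N^{\rm res}$ and $\Phi^{\rm res}$ for the spectral gap and the saddle height. The barriers are now set by the spacings of the numbers, and they are much lower.

**Theorem 5.1:** *With probability tending to one, for all $\beta\ge0$,*
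$$N^{-C}\exp\Big((1-o(1))\frac{\beta\ln N}{N}\Big)\le\frac1{\lambda_N^{\rm res}}\le N^{C}\exp\Big((2+o(1))\frac{\beta\ln N}{N}\Big). \tag{5.1}$$
*Thus the relaxation time is polynomially bounded if and only if $\beta=O(N)$. Moreover, for all $\sigma,\tau$,*
$$\Phi^{\rm res}(\sigma,\tau)\le\max\Big\{H(\sigma),H(\tau),(2+o(1))\frac{\ln N}N\Big\},\qquad\Phi^{\rm res}(\sigma,-\sigma)\ge(1-o(1))\frac{\ln N}N.$$

*Proof.* Let $g=\max_l(X_{l+1}-X_l)$, and let $g'$ be the same maximum over odd $l$. The spacings are distributed as independent exponential variables divided by their sum. Hence both $g$ and $g'$ equal $(1+o(1))\ln N/N$ with probability tending to one.

The upper bounds follow from Theorem 2.1 once (A) and (B) are checked with $h=2g$ and $R=\emptyset$. Part (i) of that theorem covers $\beta\le C\ln N$.

We first decompose an exchange into small steps. Let $i<j$, $\sigma_i=1$ and $\sigma_j=-1$. Let $j_1<\dots<j_k=j$ be the negative sites in $(i,j]$, and put $j_0=i$. For $s=1,\dots,k$ in turn, move the negative spin at $j_s$ to $j_{s-1}$ by exchanges of neighbours. This carries out the exchange of $i$ and $j$ inside $[i,j]$. Each step increases $S_N$, by at most $2g$, and each intermediate configuration differs from $\sigma$ in at most four places. With the signs reversed, each step decreases $S_N$.

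For (A), suppose that $S_N(\sigma)>2g$; the other case is symmetric. Some negative spin has a number at most $X_{N/2+1}=\frac12+o(1)$. Some positive spin has a number above $0.61$, because the numbers above $0.61$ carry more than half of the total. Exchanging these two spins lowers $S_N$ by at least $1/5$. Perform the exchange in small steps, and stop if $\Omega_{2g}$ is entered. The steps cannot jump over $[-2g,2g]$, so (A) holds.

For (B), let $\sigma,\tau\in\Omega_{2g}$. List the sites where they differ as $u_1<\dots<u_r$, where $\sigma$ is positive, and $w_1<\dots<w_r$, where $\sigma$ is negative. We exchange $u_l$ with $w_l$ for each $l$. Since both lists increase, an interval $[u_l,w_l]$ with $u_l<w_l$ is disjoint from every interval $[w_{l'},u_{l'}]$ with $w_{l'}<u_{l'}$. The exchanges that increase $S_N$ and those that decrease it thus give two sequences of small steps acting on disjoint sets of sites. Lemma 2.2 interleaves them inside $\Omega_{2g}$. The resulting path stays within distance $2r+8$ of $\sigma$, which proves (B).

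For the lower bounds, let $l$ be the odd index at which $g'$ is attained, and put $M(\sigma)=\sum_{i\le l}\sigma_i$. This is an odd integer and $M(-\sigma)=-M(\sigma)$, so its variance is at least one. An exchange that changes $M$ changes $S_N$ by at least $2g'$, and hence has height at least $g'$. This proves the bound on $\Phi^{\rm res}(\sigma,-\sigma)$. If $Z^{\rm res}(\beta)$ is the partition function, it also gives
$$\lambda_N^{\rm res}\le4N^22^Ne^{-\beta g'}/Z^{\rm res}(\beta). \tag{5.2}$$

It remains to bound $Z^{\rm res}$ from below. By Fourier inversion,
$$Z^{\rm res}(\beta)=\frac{2^N}{\pi^2}\int_{-\pi/2}^{\pi/2}d\theta\int_{\mathbb R}du\,\frac{\beta}{\beta^2+u^2}\prod_{i=1}^N\cos(\theta+uX_i).$$
Take $\beta=N^2$. On the square $|\theta|,|u|\le1/2$ the integrand is positive, and the part $|\theta|,|u|\le N^{-1/2}$ contributes at least $cN^{-3}$. Outside the square, $\mathbb E|\cos(\theta+uX)|\le1-c$ for $X$ uniform on $[0,1]$. By Markov's inequality, the contribution from outside is exponentially small with probability tending to one.

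Thus $Z^{\rm res}(N^2)\ge c2^NN^{-3}$. Configurations with $H>1/N$ contribute at most $2^Ne^{-N}$ to this sum, so at least $2^NN^{-4}$ configurations have $H\le1/N$. Hence $Z^{\rm res}(\beta)\ge2^NN^{-4}e^{-\beta/N}$ for every $\beta\ge0$. Inserting this in (5.2) completes the proof. $\diamondsuit$

**Remark: What remains open.** Theorem 5.1 does not determine the constant between $1$ and $2$ in (5.1). In the unrestricted problem with $\beta=O(\ln N)$, we obtain only a polynomial bound on the relaxation time. The case of more than two groups is not treated here.
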